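# Learning Pareto-Optimal Conventions in Near-Optimal Time by Noiseless Adaptive Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who repeatedly play an unknown coordination game, see only the joint actions and their own noisy payoffs, and disagree about which equilibrium is best. Wang and Sandholm reach a near-Pareto-optimal convention in the 2-agent case with random trembles, an exact Markov chain sampler and a shared random hash function. We show that none of the three is needed. Agents who best-respond to two samples of each other's past play lock into a Pareto-optimal convention of the estimated game in time nearly linear in the number of conventions. The total learning time is optimal up to logarithms for small error, and under conflicting preferences the agents' favorite conventions provably stay hidden. A variant finds near-welfare-optimal conventions in $n$-agent and multistage coordination games, two cases that were left open.

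## 1 Introduction

When a game has many equilibria, learning agents must find them and then settle on one. The second task is the harder one if the agents rank the equilibria differently and will not announce their rankings. The usual remedy is to add rare mistakes to a best-response process and wait until the mistakes select an equilibrium. This raises a question: *are the mistakes, and the long wait that comes with them, necessary?*

Wang and Sandholm [17, Theorem 2] follow the usual remedy. In an unknown $N\times N$ coordination game with private payoffs, their agents learn a $2\epsilon$-Pareto-optimal convention with probability $1-2\delta-C\varepsilon$. Here $\varepsilon$ is the mistake rate and $C$ is unspecified. The time bound is an unspecified polynomial, and the agents need a common random hash function in order to stop together. The $n$-agent and multistage cases are posed as future work.

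In this paper, we strengthen that theorem in four ways.

- **No mistakes and no shared randomness.** Once the game is estimated, two agents who always best-respond settle by themselves within $O(N\ln^2(N/\delta))$ rounds, with probability $1-\delta$. The outcome is undominated and lies in the best 51% of each agent's ranking (Theorem 1).
- **Near-optimal time.** The whole algorithm takes $\tilde O(N^2/\Delta^2+N/\epsilon^2)$ rounds, where $\Delta$ measures how strict the equilibria are. For $\epsilon\le\Delta$ this is optimal up to logarithms, even if payoffs are public (Theorem 5).
- **A privacy guarantee.** In [17], keeping preferences private is an informal requirement. We bound what the negotiation reveals about an agent's favorite convention (Theorem 2).
- **More agents and more stages.** With randomly weighted samples, any number of agents learn a near-welfare-optimal convention, in one-stage and multistage games (Theorems 3 and 4).

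## 2 Definitions and background

We work with *imperfect monitoring*: after each round an agent sees the joint action and its own payoff. Payoffs lie in $[0,1]$ and are drawn afresh in each round. Throughout, $0<\epsilon,\delta\le 1/2$, and $\tilde O$ hides factors polylogarithmic in the size of the game and the other parameters. We do not optimize constants.

### 2.1 Coordination games

There are $n\ge2$ numbered agents with $N\ge2$ actions each. The set of joint actions is $A$, and $u_i(a)$ is agent $i$'s expected payoff. As in [17], actions can be numbered by order of first appearance, so the agents can go through $A$ in a common order.

**Definition 1 [Coordination game]** *A coordination game has exactly $N$ strict Nash equilibria, called conventions, and each action of each agent belongs to exactly one of them. Its gap $\Delta$ is the least loss that an agent can incur by deviating alone from a convention.*

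For $n=2$ the condition on actions holds automatically, so this is the class studied in [17]. An agent *plays convention $c$* if it plays its action in $c$.

**Definition 2 [Optimality]** *A convention $c$ is $\epsilon$-Pareto-optimal ($\epsilon$-PO) if no convention $c'$ has $u_i(c')>u_i(c)+\epsilon$ for all $i$. It is $\epsilon$-welfare-optimal if $\frac1n\sum_iu_i(c)$ is within $\epsilon$ of its maximum over conventions.*

The second property implies the first.

### 2.2 Learning in game theory: Earlier work

#### 2.2.1 Selection by persistent noise

In Young's *adaptive play* [18], each agent best-responds to a random sample of recent history. With rare mistakes, it selects efficient conventions in the long run when miscoordination pays zero [19]. Other perturbed dynamics select efficient equilibria in more general games [14] and in stochastic games [20]. These guarantees are asymptotic.

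Finite-time bounds are known for $2\times2$ games [10] and potential games [11]. Kiremitci, Donmez and Sayin [9] give finite-time bounds for general stochastic games. Their agents broadcast a payoff-dependent bit, and they explore a policy space that is exponential in the number of states.

#### 2.2.2 Selection by small samples

Small samples can replace mistakes when the game has a suitably dominant equilibrium [12, 15]. Such an equilibrium need not exist when interests conflict.

The closest result to Section 3 is due to Arieli and Babichenko [1]. They show that backward induction on a random binary tree with two alternating players concentrates on an efficient outcome as the depth grows. The zero-sum case goes back to Pearl [13]. This can be read as an asymptotic statement about an alternating, infinite-population version of our process. We need rates, simultaneous moves and a short memory, in which a good convention may be lost by chance. We use the recency-weighted form of adaptive play [2] in place of Young's sliding window.

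The process in Section 4 is related to proportional imitation [16] and to the replicator description of reinforcement learning [5]. Brandl and Brandt [6] study a related urn process with mutations, which approaches a lottery over outcomes.

### 2.3 Reinforcement learning

Each agent estimates its payoffs by sample means $Q_i$. In multistage games we fix the policy backward from the last stage, as in [3], and reach states with optimistic Q-learning [8]. Our objective is the following.

**Efficiency:** With probability at least $1-\delta$, the agents play one $\epsilon$-PO convention forever after a number of rounds polynomial in the size of the game, $1/\epsilon$, $1/\Delta$ and $\ln(1/\delta)$.

The gap is not displayed in the bounds of [17], but the sampling loop there also runs until its error falls below the gap. Theorem 5 shows that this dependence cannot be removed.

## 3 An efficient algorithm for two agents

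The agents first locate the conventions. The procedure adapts the demonstration phase of [17] and works for every $n$.

**Learning the game structure**

1. Set $j=1$.
2. Let $\alpha=2^{-j}$. Play each joint action $\lceil\ln(16n|A|j^2/\delta)/(2\alpha^2)\rceil$ times and form the means $Q_i$.
3. Spend one round on each $a\in A$. Agent $i$ plays $a_i$ if $Q_i(a)>Q_i(a_i',a_{-i})+2\alpha$ for all $a_i'\neq a_i$. Otherwise it plays the cyclically next action. Call $a$ *confirmed* if $a$ is played in its round.
4. If fewer than $N$ joint actions are confirmed, increase $j$ and go to Step 2.
5. Play each confirmed joint action $\lceil 8\ln(8nN/\delta)/\epsilon^2\rceil$ times and recompute its means from these plays.

**Lemma 1** *With probability at least $1-\delta/2$, the procedure ends after $\tilde O(|A|/\Delta^2+N/\epsilon^2)$ rounds, confirms exactly the conventions, and has $|Q_i(c)-u_i(c)|\le\epsilon/4$ for every agent $i$ and convention $c$.*

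*Proof.* By Hoeffding's inequality, all means in all executions of Step 2 are within $\alpha$ of their expectations, except with probability $\sum_j\delta/(8j^2)<\delta/4$. In that case only strict equilibria are confirmed, and all of them are confirmed once $4\alpha<\Delta$. Step 5 fails with probability at most $\delta/4$. Summing the geometrically growing costs gives the bound. ∎

Each agent now ranks the conventions by $Q_i$, breaking ties once and for all. As in [17], it forms a *virtual game*: convention $c$ pays it $1+Q_i(c)$, and any other joint action pays zero. In this game, a best response to two sampled actions is to play the higher-ranked of their conventions.

Let $m=\lceil CN\ln(N/\delta)\rceil$ for a large absolute constant $C$, and let $\gamma=1/m$. The distributions $x_t$ and $y_t$ over conventions record the past play of agents 1 and 2. We write $e_c$ for the point mass at $c$.

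**Learning how to play (two agents)**

1. Let $x_0$ and $y_0$ be uniform.
2. In round $t=0,1,\dots$, agent 1 draws two conventions from $y_t$ and agent 2 draws two from $x_t$, all independently. Each plays the one it ranks higher.
3. If they played $c_1$ and $c_2$, set $x_{t+1}=(1-\gamma)x_t+\gamma e_{c_1}$ and $y_{t+1}=(1-\gamma)y_t+\gamma e_{c_2}$.

There is no stopping rule. To see why the process works, let $W_i(b)$ consist of $b$ and all conventions that agent $i$ ranks above $b$. We call it an *upper set*, and call $i$ its *owner*. An upper set that holds slightly more than half of the total weight takes over. Until $W_1(b)$ or $W_2(b)$ reaches that point, the weight of $b$ grows exponentially. So one of the two must take over, and either one excludes every convention that $b$ dominates.

### 3.1 Separating the drift from the noise

We write $dZ=Z_{t+1}-Z_t$, and $E_t$ for expectation given the play before round $t$. Fix a small absolute constant $\eta$ and a horizon $T=\lceil C_1m\ln(m/\delta)\rceil$, where $C_1$ is a large absolute constant. The constant $C$ is chosen last, and in particular $\gamma\le\eta$. Constants in $O(\cdot)$ in Lemmas 2–5 do not depend on $\eta$, $C_1$ or $C$.

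Define $\bar x_t,\bar y_t$ by Steps 1 and 3, with each $e_{c_i}$ replaced by its conditional expectation $E_te_{c_i}$ in the actual process.

**Lemma 2** *The following event $\mathcal E$ has probability at least $1-\delta/8$. For all $t\le T$, and every $B$ that is a singleton, an upper set or the complement of an upper set,*

$$x_t(B)\ge(1-\eta)\bar x_t(B)-\frac{\eta}{3N},\qquad y_t(B)\ge(1-\eta)\bar y_t(B)-\frac{\eta}{3N}.\tag{1}$$

*Proof.* Let $I_j$ indicate that agent 1 plays in $B$ in round $j$, and let $\pi_j=E_jI_j$. Apart from a common nonnegative initial term, $x_t(B)$ and $\bar x_t(B)$ are $\sum_{j<t}w_jI_j$ and $\sum_{j<t}w_j\pi_j$, where $w_j=\gamma(1-\gamma)^{t-1-j}\le\gamma$. Since $e^{-z}\le1-(1-\eta)z$ on $[0,\eta]$,

$$E_j\exp(-\eta mw_jI_j)\le\exp\big(-(1-\eta)\eta mw_j\pi_j\big).$$

By Markov's inequality, the first part of (1) fails with probability at most $\exp(-\eta^2m/(3N))$. The second part is symmetric. There are at most $10N(T+1)$ inequalities, so a union bound suffices for large $C$. ∎

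For an upper set $W$ of agent 1, put $p=\bar x_t(W)$ and $q=\bar y_t(W)$, and put $\hat p=x_t(W)$ and $\hat q=y_t(W)$. For an upper set of agent 2, exchange $x$ and $y$. On $\mathcal E$, applying (1) to $W$ and its complement gives $|\hat p-p|,|\hat q-q|\le2\eta$.

The owner plays in $W$ exactly when at least one of its draws is in $W$. The other agent plays in $W$ if both of its draws are in $W$, and only if at least one is. So on $\mathcal E$, for $t\le T$,

$$\Big|\frac{dp}{\gamma}-(2q-q^2-p)\Big|\le4\eta,\qquad p^2-q-4\eta\le\frac{dq}{\gamma}\le2p-p^2-q+4\eta.\tag{2}$$

These inequalities imply

$$-10\eta\le p-q\le0.51\qquad(t\le T).\tag{3}$$

Indeed, $p-q$ starts at zero and moves by at most $2\gamma$ per round. If $q-p\ge8\eta$, then (2) gives $d(p-q)\ge0$, because $2z-z^2$ is increasing on $[0,1]$. If $p-q\ge1/2$, then

$$d(p-q)/\gamma\le3q-q^2-p-p^2+8\eta\le q-2q^2-\tfrac34+8\eta<0.$$

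### 3.2 Eliminating the dominated conventions

Call an upper set *tipped* at time $t$ if $p+q\ge1.01$. Let $J=\lceil3m\ln(48mN/\delta)\rceil$.

**Lemma 3** *On $\mathcal E$, outside an event of probability at most $\delta/8$, the following holds for every upper set $W$. If $W$ is tipped at a time $t\le T-3000m-J$, then $x_s(W),y_s(W)\ge0.9$ for all $s\ge t+3000m$, and nobody plays outside $W$ from round $t+3000m+J$ on.*

*Proof.* Let $D=p+q-1$. By (2), $dD/\gamma\ge(p-q)D-8\eta$. While $D\ge0.003$, it follows that

$$d(\ln D+p)/\gamma\ge(p-q)+(2q-q^2-p)-O(\eta)=q(1-q)-O(\eta).$$

Since $q\ge D$, the right side is at least $1/500$ while $q\le0.99$. The potential $\ln D+p$ is at least $\ln0.01$ at time $t$, so while it increases we have $D\ge0.01/e>0.003$. It never exceeds 1. Hence the first time $\tau$ at which $q>0.99$ satisfies $\tau\le t+3000m$.

Let $R=3(1-p)+(1-q)$. By (3), $R_\tau\le0.05$. When $R\le0.1$, (2) and $1-p^2\le2(1-p)$ give

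$$dR/\gamma\le3(1-q)^2-(1-p)-(1-q)+16\eta\le-R/3+16\eta.$$

So $R\le0.05$ on $[\tau,T]$, and $\hat R=3(1-\hat p)+(1-\hat q)$ is at most $0.1$ there.

The same calculation without error terms, which does not use $\mathcal E$, gives $E_s\hat R_{s+1}\le(1-\gamma/3)\hat R_s$ whenever $\hat R_s\le0.1$. Also, someone plays outside $W$ in round $s$ with probability at most $(1-\hat q)^2+2(1-\hat p)\le\hat R_s$. Let $\rho$ be the first time from $\tau$ on at which $\hat R>0.1$. Then the probability of a play outside $W$ during $[\tau+J,\rho)$ is at most

$$\sum_{j\ge J}(1-\gamma/3)^j\le\frac{\delta}{16N}.$$

Exclude this event for all $2N$ upper sets. On $\mathcal E$ we have $\rho>T\ge\tau+J$. As $\hat R$ can rise only through a play outside $W$, we get $\rho=\infty$. Both claims follow. ∎

The next lemma is the main step.

**Lemma 4** *On $\mathcal E$, for every convention $b$, one of $W_1(b)$ and $W_2(b)$ is tipped at some time $t\le t_1:=\lceil6m(1+2\ln N)\rceil$.*

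*Proof.* Suppose not. Let $p_i,q_i$ belong to $W_i(b)$, and let $r_i=1-q_i$. Up to time $t_1$ we have $p_i<r_i+0.01$, and so $r_i\ge0.49$ by (3). Then (2) gives $dp_i/\gamma\ge0.989-r_i-r_i^2$. Put $\kappa_i=1.98r_i\in[1/2,2]$. We claim that

$$\gamma\ln\kappa_i+\tfrac12dp_i\ge0.09\gamma.\tag{4}$$

This holds because $\ln(1.98r)+\frac12(0.989-r-r^2)$ is concave and exceeds $0.09$ at both $r=0.49$ and $r=1$.

Define a linear comparison system by $X_0=Y_0=1/N$ and

$$X_{t+1}=(1-\gamma)X_t+\gamma\kappa_1Y_t,\qquad Y_{t+1}=(1-\gamma)Y_t+\gamma\kappa_2X_t,$$

where $\kappa_i$ is evaluated at time $t$. By concavity of the logarithm, $d\ln X\ge\gamma\ln(\kappa_1Y/X)$ and $d\ln Y\ge\gamma\ln(\kappa_2X/Y)$. With (4), this shows that $\ln(XY)+(p_1+p_2)/2$ gains at least $0.18\gamma$ per round. Therefore

$$X_tY_t\ge N^{-2}e^{0.18\gamma t-1}\qquad(t\le t_1).\tag{5}$$

Moreover $2Y_{t+1}-X_{t+1}\ge(1-2\gamma)(2Y_t-X_t)$, and the same holds with $X$ and $Y$ exchanged. So $X_t$ and $Y_t$ stay within a factor 2 of each other. By (5), both are at least $1/(3N)$.

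We now show by induction that $\bar x_t(b)\ge X_t$ and $\bar y_t(b)\ge Y_t$. If this holds at time $t$, then (1) gives $y_t(b)\ge(1-2\eta)Y_t$. Agent 1 plays $b$ whenever one draw is $b$ and the other lies outside $W_1(b)$. This has probability at least

$$2(r_1-2\eta)(1-2\eta)Y_t\ge\kappa_1Y_t.$$

Hence $\bar x_{t+1}(b)\ge X_{t+1}$. The argument for agent 2 is the same.

At time $t_1$, (5) now gives $\bar x_t(b)\bar y_t(b)>1$, which is impossible. ∎

### 3.3 Breaking the last tie

Two oppositely ranked conventions may survive. The randomness of sampling decides between them quickly.

**Lemma 5** *Suppose agent 1 ranks $c$ above $c'$ and agent 2 ranks $c'$ above $c$. Let $W=W_1(c)$, and start from any state. Stop when $\hat q\notin[0.2,0.8]$, or when $x$ and $y$ together put weight more than $\gamma$ outside $\{c,c'\}$. With probability at least $1-\delta/8$, the process stops within $O(m\ln(m/\delta))$ rounds.*

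*Proof.* Before stopping, agent 1 plays in $W$ with probability $2\hat q-\hat q^2\in[0.36,0.96]$. Agent 2 does so independently with probability $\hat p^2+O(\gamma)$. Let $F=(\hat p+\hat q-1)e^{\hat p}$, and note that $\partial F/\partial\hat p\ge0.2$. Taylor expansion and the identity used in Lemma 3 give

$$|dF|=O(\gamma),\qquad E_t\,dF=\gamma\hat q(1-\hat q)F+O(\gamma^2),\qquad E_t(dF)^2=\Omega(\gamma^2).$$

Let $V=F^2+M\gamma$ for a constant $M\ge1$, so that $dV=2F\,dF+(dF)^2$. Note that $\gamma|F|\le\sqrt\gamma\,(F^2+\gamma)$. Hence there are absolute constants $k_1,k_2>0$, independent of $M$, such that for small $\gamma$

$$E_t\,dV\ge k_1\gamma(F^2+\gamma),\qquad(dV)^2\le k_2\gamma^2(F^2+\gamma),\qquad|dV|\le V/2.$$

The last bound gives $d(1/V)\le-dV/V^2+2(dV)^2/V^3$. With $M=\max\{1,4k_2/k_1\}$, we obtain

$$E_t\,d(1/V)\le-\frac{k_1\gamma(F^2+\gamma)}{2V^2}\le-\frac{k_1\gamma}{2M}\cdot\frac1V.$$

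Since $\gamma\le V\le O(1)$, the process runs for $s$ rounds without stopping with probability $O(m)\,e^{-k_1\gamma s/(2M)}$. ∎

**Theorem 1** *Let two agents run the above procedures in an unknown coordination game with imperfect monitoring. With probability at least $1-\delta$, they play one $\epsilon$-PO convention forever after $\tilde O(N^2/\Delta^2+N/\epsilon^2)$ rounds. Adaptive play accounts for $O(N\ln^2(N/\delta))$ of these rounds. No convention is ranked above the outcome by both agents, and each agent ranks it among its best $\lceil0.51N\rceil$.*

*Proof.* Assume the events of Lemmas 1–3. Let $U$ be the intersection of all upper sets that are tipped at some time up to $t_1$. By Lemma 3, all play from round $t_1+3000m+J$ on lies in $U$. The set of an agent's best $\lceil0.51N\rceil$ conventions is tipped at time 0, so it contains $U$.

By Lemma 4, for every $b$ we have $U\subseteq W_1(b)$ or $U\subseteq W_2(b)$. So no $b$ is ranked above a member of $U$ by both agents. In particular, the two rankings are opposite on $U$. If $U$ had three members, the middle one $b$ would violate both inclusions. Thus $|U|\le2$.

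Suppose $U=\{c,c'\}$, with agent 1 preferring $c$. After $\lceil m\ln(2m)\rceil$ further rounds, the weight outside $U$ is at most $\gamma$ forever. Since $U$ is determined by time $t_1$, we may apply Lemma 5 from then on. So $\hat q$ leaves $[0.2,0.8]$ within $O(m\ln(m/\delta))$ rounds.

- If $\hat q>0.8$, then $W_1(c)$ is tipped, by (3).
- If $\hat q<0.2$, then $\hat p+\hat q\le0.92$, by (3). Hence $x(c')+y(c')\ge1.08-\gamma$, and $W_2(c')$ is tipped.

In either case Lemma 3 leaves a single convention. All these times are below $T$ when $C_1$ is large, and $T=O(N\ln^2(N/\delta))$.

Finally, a convention that is better by more than $\epsilon$ for both agents is ranked higher by both, by Lemma 1. So the outcome is $\epsilon$-PO. The failure probabilities sum to less than $\delta$. ∎

If each agent's payoffs at distinct conventions differ by more than $\epsilon/2$, the rankings are correct and the outcome is exactly Pareto-optimal. When the rankings are opposite, no rule can guarantee both agents much more than the best half. Fallback bargaining attains that level by having the agents disclose their rankings from the top [7].

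### 3.4 What the negotiation reveals

A favorite convention cannot always be hidden, since a common favorite becomes the outcome. When the agents disagree, however, an agent's best conventions die out before it ever has to choose among them. The next theorem treats the rankings as given. It also holds with the agents exchanged.

**Theorem 2** *Suppose that none of agent 1's best $L$ conventions is among agent 2's best $\lceil0.51N\rceil$. Then reordering these $L$ conventions in agent 1's ranking changes the law of the entire infinite sequence of adaptive play by at most $\delta+O(L^2\ln(N/\delta)/N)$ in total variation.*

*Proof.* Let $B$ be the set of these $L$ conventions, and let $W$ be agent 2's best $\lceil0.51N\rceil$. Runs under the two rankings can be coupled to agree until both of agent 1's draws fall in $B$. We bound the probability that this ever happens.

Let $\rho$ be the first time $t\ge3000m$ with $x_t(W)<0.9$. By Lemmas 2 and 3, $\Pr\{\rho<\infty\}\le\delta$.

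Agent 1 plays in $B$ with probability at most $2y(B)$. Agent 2 does so with probability at most $2x(B)(1-x(W))$, since its other draw must lie outside $W$. For $Z=x(B)+3y(B)$, it follows that

$$E_t\,dZ\le5\gamma Z,\qquad E_t(dZ)^2\le28\gamma^2Z,$$

and that $E_t\,dZ\le-\gamma Z/3$ when $x(W)\ge0.9$. Hence $V=Z^2+100\gamma Z$ satisfies $E_t\,dV\le10\gamma V$ always, and $E_t\,dV\le-\gamma V/20$ for $3000m\le t<\rho$.

Both of agent 1's draws fall in $B$ with probability $y_t(B)^2\le V_t$. So this happens before $\rho$ with probability at most

$$\sum_tE\big[V_t\mathbf 1_{t<\rho}\big]=O(mV_0)=O(mL^2/N^2+L/N).$$

Substituting the value of $m$ gives the bound. ∎

For example, let $L=\lceil N^{1/3}\rceil$ and $\delta=1/N$, and let the order of these $L$ conventions be uniformly random. An observer who sees all of the adaptive play and knows the rest of both rankings names agent 1's favorite with probability only $\tilde O(N^{-1/3})$.

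## 4 An efficient algorithm for $n$-agent and multistage games

The argument of Lemma 4 is specific to two agents. In a multistage game there is a further obstacle: choices that are Pareto-optimal state by state need not be Pareto-optimal together. We overcome both by maximizing welfare. The agents sample from a pooled record of play and give their two samples random weights. They still best-respond in every round.

### 4.1 Any number of agents

After the structure is learned, agent $i$'s virtual game pays $e^{Q_i(c)}$ at convention $c$ and zero elsewhere. In this section let

$$\ell=\ln(4N/\delta),\qquad m=\lceil1000N\ell^2/\epsilon\rceil,\qquad\gamma=1/m,\qquad T=\lceil4m\ell/\epsilon\rceil.$$

**Learning how to play ($n$ agents)**

1. Let $x_0$ be uniform on the conventions.
2. In round $t<T$, each agent privately and independently draws $c,c'$ from $x_t$ and $\lambda$ uniformly from $[-1,1]$. It believes that the others will all play $c$ or all play $c'$, with odds $e^\lambda:1$. It best-responds in its virtual game.
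3. Set $x_{t+1}=(1-\gamma)x_t+\gamma Y_t$, where $Y_t(c)$ is the fraction of agents who played $c$.
4. From round $T$ on, play the first convention that maximizes $x_T$.

Since $x_T$ is public, Step 4 needs no shared randomness.

**Theorem 3** *Let $n$ agents run the above procedures in an unknown coordination game with imperfect monitoring. With probability at least $1-\delta$, they play one $\epsilon$-welfare-optimal convention forever after $\tilde O(|A|/\Delta^2+N/\epsilon^2)$ rounds.*

*Proof.* Assume the event of Lemma 1. Let $w=\frac1n\sum_iQ_i$, let $c^*$ maximize $w$, and let $B=\{c:w(c)<w(c^*)-\epsilon/2\}$. Every convention outside $B$ is $\epsilon$-welfare-optimal. So it suffices to show that $x_T(B)<x_T(c^*)$.

Given its draws, agent $i$ plays $c$ with probability $(1+Q_i(c)-Q_i(c'))/2$. Therefore

$$E_tY_t(c)=x_t(c)\big(1+w(c)-\bar w_t\big),\qquad\text{where }\bar w_t=\sum_cx_t(c)w(c).$$

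Let $g=w(c^*)-\bar w_t\in[0,1]$, and write $x_{t+1}(c^*)=x_t(c^*)(1+\zeta)$. Let $\rho$ be the first time at which $x_t(c^*)<1/(2N)$. For $t<\rho$,

$$\zeta\ge-\gamma,\qquad E_t\zeta=\gamma g,\qquad E_t\zeta^2\le\gamma^2\Big(\frac2{x_t(c^*)}+1\Big)\le5\gamma^2N.$$

We first show that $c^*$ keeps its weight. Let $\theta=2\ell$. By Taylor's theorem, $(1+\zeta)^{-\theta}\le1-\theta\zeta+2\theta^2\zeta^2$ for $\zeta\ge-\gamma$. So before $\rho$, the quantity $x_t(c^*)^{-\theta}$ grows in expectation by a factor of at most $1+10\theta^2\gamma^2N$ per round. Markov's inequality for the stopped process gives

$$\Pr\{\rho\le T\}\le2^{-\theta}\exp(10\theta^2\gamma^2NT)\le2^{-\theta}e^{\theta/10}\le\delta/4.$$

Next let $Z_t=x_t(B)/x_t(c^*)$. We have $E_tY_t(B)\le x_t(B)(1+g-\epsilon/2)$. Also, $1/(1+\zeta)$ is at most $1-\zeta+2\zeta^2$, and it is at most $1/(1-\gamma)$. So for $t<\rho$,

$$E_tZ_{t+1}\le Z_t\Big[(1-\gamma)(1-\gamma g+10\gamma^2N)+\frac{\gamma(1+g-\epsilon/2)}{1-\gamma}\Big]\le Z_t\Big(1-\frac{\gamma\epsilon}2+15\gamma^2N\Big).$$

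The last factor is at most $1-\gamma\epsilon/4$. As $Z_0\le N$, we get $\Pr\{Z_T\ge1,\ \rho>T\}\le Ne^{-\ell}=\delta/4$. Finally, $T=O(N\ell^3/\epsilon^2)$. ∎

### 4.2 Any number of stages

Play now proceeds in episodes of at most $H$ stages from a fixed initial state. Each stage has at most $S$ states, which all agents observe. The payoffs and the next state are drawn from an unknown distribution that depends on the stage, the state and the joint action.

**Definition 3 [Multistage coordination game]** *Each stage $h$ and state $s$ has an unknown set $\mathcal C(h,s)$ of $N$ joint actions with the following property. Whenever later play follows a deterministic Markov policy that chooses from these sets, the expected total payoffs from $(h,s)$ form a coordination game with conventions $\mathcal C(h,s)$ and gap at least $\Delta$. A convention of the multistage game is a deterministic Markov policy that always chooses from these sets.*

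By backward induction, the conventions are exactly the strict Markov perfect equilibria. There may be exponentially many. For an example, let the joint actions in each $\mathcal C(h,s)$ be disjoint, with positive payoffs and arbitrary transitions, and let miscoordination pay nothing and end the episode.

We discard unreachable states. Let $\mu>0$ be such that each $(h,s)$ is reached with probability at least $\mu$ by some joint policy. A parameter of this kind is needed because we ask for an exact equilibrium in every state. One also appears in the model-based bounds of [4]. The agents need not know $\mu$ or $\Delta$.

**Learning how to play (multistage games)**

For $h=H,\dots,1$ and each state $s$ of stage $h$:

1. Steer the stages before $h$ by optimistic Q-learning over joint actions, with artificial reward 1 at $(h,s)$ and 0 elsewhere. Use runs of $1,2,4,\dots$ episodes.
2. At each visit to $(h,s)$, play the next round of the algorithm of Theorem 3, with accuracy $\epsilon/H^2$ and confidence parameter $\delta/(2HS)$.
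3. Finish the episode with the policy $\sigma$ already fixed for the later stages. Each agent uses its total payoff from stage $h$ on, divided by $H$, as the payoff of that round.
4. When that algorithm selects a convention, fix it as $\sigma(h,s)$.

Step 1 is a deterministic function of public observations, so each agent can compute it alone. We use Theorem 1 of [8]: over $K$ episodes, optimistic Q-learning has regret $O\big(\sqrt{H^5S|A|K\ln(HS|A|K/\delta')}\big)$ with probability $1-\delta'$. We set $\delta'=\delta/(4HS)$.

**Theorem 4** *In an unknown $n$-agent multistage coordination game with imperfect monitoring, with probability at least $1-\delta$, the policy $\sigma$ is a convention that is $\epsilon$-welfare-optimal, and hence $\epsilon$-PO, from every stage and state. The number of episodes is*

$$\tilde O\Big(\frac{H^3S|A|}{\mu\Delta^2}+\frac{H^5SN}{\mu\epsilon^2}+\frac{H^6S^2|A|}{\mu^2}\Big).$$

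*Proof.* Suppose that $\sigma$ chooses from the sets $\mathcal C$ at all stages after $h$. By the Markov property, the visits to $(h,s)$ are then rounds of a fixed coordination game with gap at least $\Delta/H$. Apply Theorem 3. After $M=\tilde O(H^2|A|/\Delta^2+H^4N/\epsilon^2)$ visits, the agents fix $\sigma(h,s)\in\mathcal C(h,s)$. Given the continuation $\sigma$, its average total payoff is within $\epsilon/H$ of the best in $\mathcal C(h,s)$. By backward induction, $\sigma$ is a convention, and from stage $h$ it loses at most $(H-h+1)\epsilon/H$ against any convention.

By the regret bound and Azuma's inequality, a run of $K$ episodes visits $(h,s)$ at least $\mu K-\tilde O(\sqrt{H^5S|A|K})$ times, except with probability $2\delta'$. So some $K=\tilde O(M/\mu+H^5S|A|/\mu^2)$ supplies $M$ visits. Sum the episodes and the failure probabilities over the at most $HS$ pairs $(h,s)$. ∎

## 5 Limits on efficiency

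It remains to show that the one-stage bounds cannot be much improved.

**Theorem 5** *Let $\epsilon\le\Delta\le1/10$. Suppose an algorithm, which may observe all payoffs, names an $\epsilon$-PO convention after $K$ rounds with probability at least $0.9$ in every $n$-agent coordination game with gap at least $\Delta$. Then*

$$K=\Omega\big(N^{\max\{2,\,n-1\}}/\Delta^2+N/\epsilon^2\big).$$

*Proof.* We use the standard change-of-measure argument. Give all agents the same Bernoulli payoff. Suppose $G'$ is obtained from $G$ by raising the means on a set $D$ of joint actions from $1/2$ to $1/2+z$, with $z\le0.3$. Each play in $D$ contributes at most $4z^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the probability of any event changes by at most $\sqrt{2z^2E_G[\text{number of plays in }D]}$. In each case below we choose $D$ at random, average this bound, and use the fact that in $G'$ the output must lie in $D$.

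(a) Let $G$ have mean $1/2$ on the diagonal and $0$ elsewhere. Raise one uniformly random diagonal entry by $2\epsilon$. Then $0.9\le1/N+\sqrt{8\epsilon^2K/N}$.

(b) Let $G$ have mean $1/2$ everywhere. Let $D$ be the image of the diagonal under independent uniform permutations of the agents' actions, and raise it by $\Delta$. Then $0.9\le N^{1-n}+\sqrt{2\Delta^2KN^{1-n}}$.

(c) For $n=2$, let $G$ have mean $1/2+\Delta$ on the diagonal and $1/2$ elsewhere. For a uniformly random pair $i\ne j$, raise $(i,j)$ and $(j,i)$ by $3\Delta$. These replace $(i,i)$ and $(j,j)$ as conventions and are the only $\epsilon$-PO ones. Since the algorithm is correct on $G$, we get $0.9\le0.1+\sqrt{18\Delta^2K/\binom N2}$.

Each $G'$ is a coordination game with gap at least $\Delta$. The three inequalities give the bound. ∎

## 6 Conclusions and future research

We showed that best responses to two samples are enough to select a Pareto-optimal convention. For two agents, the resulting algorithm has near-optimal running time when $\epsilon\le\Delta$ and hides contested favorites. Randomly weighted samples extend the selection result to $n$-agent and multistage coordination games.

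Several questions remain. Our proofs use a recency-weighted memory, and we do not know whether Theorem 1 holds for a sliding window. The rule of Section 4 sends no messages, but its frequencies of play depend on payoffs, and we prove no analogue of Theorem 2 for it. For $n\ge3$, our upper and lower bounds differ by up to a factor of $N$, apart from logarithms.
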